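# Approximating the Solution to the Matching LP in $\tilde O(\epsilon^{-1/2})$ passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of access to the input are needed to approximate packing and covering linear programs (LPs). We work in the streaming model, where a round is one pass over the columns. For maximum matching with memory $n\cdot\mathrm{poly}(\log n,1/\epsilon)$, the best known dependence of the number of passes on $1/\epsilon$ has been essentially linear since the work of Ahn and Guha.

We give a randomized algorithm that finds a $(1-\epsilon)$-approximate maximum cardinality matching of a general $n$-vertex graph in $O\big(\log^{3/2}n\cdot\sqrt{\log(1/\epsilon)/\epsilon}\big)$ passes, using $\tilde O(n/\epsilon^6)$ bits. The computation between passes fits in this memory, but our implementation of it takes exponential time. We also prove that general packing LPs need $\Omega(1/\epsilon)$ passes, even when the memory is an arbitrary fixed polynomial in the number of rows.

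**Keywords and phrases** Packing and covering, Maximum matching, Approximation algorithm, Streaming algorithm

## 1 Introduction

A packing LP has the form $\max\{c^Tx: Ax\le \mathbf 1,\ x\ge0\}$ with $A,c\ge 0$, and its dual is a covering LP. Fast solvers for these problems work in rounds, each of which reads $A$ once. A central question is how many rounds a relative error of $\epsilon$ requires. Successive parallel algorithms have lowered the exponent of $1/\epsilon$ from 4 to 1, and we ask whether it can fall below 1.

The streaming model isolates this question. The columns of $A$ arrive in arbitrary order, the algorithm may make several passes, and its memory is nearly linear in the number of rows. The most studied instance is maximum matching, where rows are vertices and columns are edges. We show that the exponent falls to $1/2$ for matching, and that it cannot fall below 1 in general.

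Throughout, $\tilde O$ hides factors polylogarithmic in $n/\epsilon$.

### 1.1 Previous work

Luby and Nisan [16] gave an $\tilde O(\epsilon^{-4})$-round algorithm for packing and covering, which Young [23] extended to mixed problems. Allen-Zhu and Orecchia [2] reached $\tilde O(\epsilon^{-3})$ for pure problems. Mahoney, Rao, Wang and Zhang [19], whose paper is our starting point, obtained $\tilde O(\epsilon^{-3})$ for mixed and $\tilde O(\epsilon^{-2})$ for pure problems. Diakonikolas and Kornowski [10] recently obtained $\tilde O(\epsilon^{-1})$ for pure problems. They also showed that this is nearly optimal for deterministic algorithms based on matrix-vector products.

For streaming matching, McGregor [20] gave the first $(1-\epsilon)$-approximation. With $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ memory, the known pass bounds include:

- $O(\epsilon^{-2})$ for bipartite graphs [6];
- $\mathrm{poly}(1/\epsilon)$ for general graphs [12];
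- $O(\epsilon^{-1}\log n)$ for general weighted graphs, due to Ahn and Guha [1] and greatly simplified by Assadi [3].

The last two of these papers also give $O(p/\epsilon)$ passes if the memory grows by a factor $n^{1/p}$. For bipartite graphs, $\tilde O(1/\epsilon)$ passes are possible with $O(n)$ words [4]. A lower bound of $\Omega(\log(1/\epsilon))$ holds under a combinatorial hypothesis [7]. We know of no earlier algorithm with $\epsilon^{-1+\Omega(1)}\,\mathrm{polylog}\,n$ passes, even for bipartite graphs.

### 1.2 Our results

All three algorithmic results are randomized and succeed with probability at least $0.99$.

- **General graphs, weights in $(0,1]$** (Theorem 9). We find a matching of weight at least $\mathrm{OPT}-\epsilon n$ in $O(\epsilon^{-1/2}\log^{3/2}n)$ passes with $\tilde O(n/\epsilon^6)$ bits.
- **General graphs, cardinality** (Theorem 11). We find a matching of size at least $(1-\epsilon)\mathrm{OPT}$ with the same memory and a factor $O(\sqrt{\log(1/\epsilon)})$ more passes.
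- **Bipartite graphs, integer weights up to $W$** (Theorem 11). We obtain the same multiplicative guarantee, with $nW$ in place of $n$.

The cardinality result improves on the bounds of Section 1.1 throughout the range $n^{-o(1)}\le\epsilon\le\log^{-1.01}n$.

Theorem 12 gives an unconditional lower bound of $\Omega(1/\epsilon)$ passes for general packing LPs with polynomial memory. So the improvement must use the structure of the matching LP.

## 2 Technical overview

We maintain a solution of the dual covering LP and a sparse set $H$ of stored edges. Each round re-optimizes subject to the constraints of $H$, and no vertex variable may shrink by more than a factor $1-\eta$. About $1/\eta$ rounds bring the objective close to the optimum of $H$.

Edges outside $H$ may become violated. When this happens, we relax the edge's constraint to its current value and raise its sampling weight. A standard reweighting argument shows that each edge needs a significant relaxation only $O(\log n)$ times. Each relaxation costs $O(\eta)$, so the error per edge is $\tilde O(\eta)$. This explains the known $\tilde O(1/\epsilon)$ bound.

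To reach error $\tilde O(\eta^2)$, we make nearly tight edges move slowly, *including edges that have not been stored*. For each of logarithmically many scales $\tau$ we add a correlation matrix $X$ to the dual. An edge with slack well below $\tau$ must have a large entry $X_e$, and the objective is regularized by $\mathrm{tr}\,X\ln X$.

The main observation concerns the midpoint of two feasible points. Its constraints have enough spare room for us to conjugate $X$ by a random diagonal unitary, with phases proportional to the changes in the vertex variables. This lowers the regularizer. The decrease controls the squared motion of all edges with large $X_e$ in *any* matching, whether or not they are in $H$.

As the regularization is slowly turned off, these decreases telescope to $\tilde O(\eta n)$. Hence only an $\tilde O(\eta)$ fraction of an optimal matching suffers a violation of order $\eta$. A similar bound at each smaller scale gives total error $\tilde O(\eta^2 n)$.

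### 2.1 Remarks

The reweighting is due to Clarkson [9], and sampling with adaptive weights was applied to matching in [1, 3]. After rescaling, our step restriction says that variables only increase, as in [16, 19, 23]. Following a regularization path while paying separately for a few fast coordinates is an idea from interior point methods, notably [18].

Matrix entropy was used to control matchings by Kerenidis and de Wolf [15], and to learn cuts online in [13]. As far as we know, its coupling to LP slacks and the midpoint argument of Lemma 6 are new.

We do not obtain polynomial running time, and we have not optimized the power of $1/\epsilon$ in the memory. For weighted non-bipartite graphs our guarantee is only additive.

## 3 Streaming Algorithm for the Matching LP

### 3.1 Preliminaries

Let $G=(V,E)$ be a simple graph on $V=[n]$, with weights $c_e\in(0,1]$ of $O(\log n)$ bits. For an edge set $H$, let $\mathrm{OPT}(H)$ be the maximum weight of a matching in $H$. We assume $1/n\le\epsilon\le1/2$, since for smaller $\epsilon$ the whole graph fits in memory. We write $a_+=\max\{a,0\}$.

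Let $k=\lceil 2/\epsilon\rceil$. The dual has a variable $y_v$ for each vertex and a variable $z_B$ for each odd set $B$ with $3\le|B|\le k$. For a pair $e=uv$, define
$$s_e=y_u+y_v-c_e,\qquad Z_e=\sum_{B\supseteq e}z_B,\qquad \mathrm{val}(y,z)=\sum_v y_v+\sum_B \frac{|B|-1}{2}z_B .$$
Call $(y,z)$ *admissible* if $y\in[0,1]^V$, $z\ge0$ and $\sum_B\frac{|B|-1}2z_B\le n$. For admissible $(y,z)$, summing over all pairs of vertices gives
$$\sum_e Z_e=\sum_B\binom{|B|}{2}z_B\le kn. \tag{1}$$

**Lemma 1.**

(a) *Every matching $M$ and admissible $(y,z)$ satisfy $c(M)\le \mathrm{val}(y,z)-\sum_{e\in M}(s_e+Z_e)$.*

(b) *For every $H\subseteq E$ there is an admissible $(y,z)$ with $s_e+Z_e\ge0$ for all $e\in H$ and $\mathrm{val}(y,z)\le \mathrm{OPT}(H)+\epsilon n/4$.*

*Proof.* For (a), a matching meets each vertex at most once and has at most $(|B|-1)/2$ edges inside $B$.

For (b), Edmonds' theorem [11] gives a feasible dual of value $\mathrm{OPT}(H)\le n/2$ if odd sets of all sizes are allowed. For each $B$ with $|B|>k$, remove $z_B$ and add $z_B/2$ to $y_v$ for every $v\in B$. This preserves feasibility and multiplies the value by at most $1+1/k$. Capping each $y_v$ at 1 also preserves feasibility. ◀

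Our matrices are indexed by $V\times\{+,-\}$. For $e=uv$ with $u<v$, write $X_e$ for the entry in position $((u,+),(v,-))$. A *correlation matrix* is a Hermitian positive semidefinite matrix with unit diagonal. Put $\psi(X)=\mathrm{tr}\,X\ln X$. This function is convex, and on correlation matrices
$$0=\psi(I)\le\psi(X)\le 2n\ln(2n).$$

**Lemma 2.** *For every random correlation matrix $W$ and every matching $M$,*
$$\psi(\mathbb E W)\le \mathbb E\,\psi(W)-\sum_{e\in M}\big(\mathbb E|W_e|^2-|\mathbb EW_e|^2\big).$$

*Proof.* Let $D(X\|Y)=\mathrm{tr}\,X(\ln X-\ln Y)$. We use two standard facts [22, Chapter 5]. First, $D$ does not increase under trace-preserving completely positive maps. Second, $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$ for positive semidefinite $\rho,\sigma$ of trace 1.

Let $\bar W=\mathbb EW$, so that $\mathbb E\psi(W)-\psi(\bar W)=\mathbb E D(W\|\bar W)$. The edges of $M$ determine disjoint $2\times2$ principal blocks. Apply the first fact to the map that zeroes all off-diagonal entries outside these blocks. It shows that $D(W\|\bar W)$ is at least the sum of the divergences of the blocks.

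Each block has trace 2. After division by 2, the two blocks of $e$ differ by $|W_e-\bar W_e|$ in trace norm. So the second fact gives $D(W\|\bar W)\ge\sum_{e\in M}|W_e-\bar W_e|^2$. Now take expectations. ◀

The constraints will be built from the following convex functions of $a\in\mathbb R$, $b\ge0$ and $x\in[0,1]$:
$$f(x,b)=(1-x)^2+(1-b)_+^2-1,\qquad h(a,b,x)=f(x,b)_+-a-b .$$
Since $1-2b\le(1-b)_+^2\le1$, we have
$$h(a,b,x)\ge -a-b,\quad\text{with equality if }x=1, \tag{2}$$
$$(1-x)^2-a-3b\ \le\ h(a,b,x)\ \le\ (1-x)^2-a. \tag{3}$$
The function $h$ is nonincreasing in $x$. It is Lipschitz in $a,b,x$ with constants $1,3,2$ respectively.

### 3.2 Algorithm

Fix an integer $\Gamma\in[2,n]$, the reweighting factor, and let $K=\lceil\log_\Gamma(3n^2)\rceil$. Let $\eta$ be the largest power of $1/2$ with
$$\eta\le \frac{c_0}{K}\sqrt{\frac{\epsilon}{\ln(2n)}},$$
where $c_0$ is a sufficiently small absolute constant. The scales are $\tau_j=16^{-j}\cdot64K\eta$ for $0\le j\le J$, where $J$ is the least index with $\tau_J\le\epsilon$. In particular $\tau_0\le1/2$. Set
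$$T=\left\lceil\frac{\ln(24/\epsilon)}{\eta}\right\rceil,\qquad \gamma=\frac1{32T},\qquad \zeta=\frac{\tau_J}{96K},\qquad\delta=\frac{\eta}{3T}.$$

A *point* is a tuple $\omega=(y,z,X^0,\dots,X^J)$, where $(y,z)$ is admissible and each $X^j$ is a correlation matrix with nonnegative real entries. The points form a compact convex set $\mathcal D$. Define
$$h_{e,j}(\omega)=h\Big(\frac{s_e}{\tau_j},\frac{Z_e}{\tau_j},X^j_e\Big),\qquad \Phi(\omega)=\sum_j16^{-j}\psi(X^j),$$
$$F_t(\omega)=\theta_t\,\mathrm{val}(y,z)+\Phi(\omega),\qquad \theta_t=(1-\eta)^{-t}\ln(2n).$$
With $R=n\ln(2n)$, we have $0\le\Phi\le3R$.

The algorithm produces points $\omega^{(0)},\dots,\omega^{(T)}$. The *allowance* of edge $e$ at scale $j$ is its largest violation so far:
$$\beta^{(t)}_{e,j}=\max_{0\le r\le t}\ h_{e,j}(\omega^{(r)})_+ .$$
Edge $e$ raises an *alarm* in round $t$ if $h_{e,j}(\omega^{(t+1)})>\beta^{(t)}_{e,j}+\gamma$ for some $j$. Allowances and alarm counts are recomputed from the stored points whenever an edge arrives. The sample size $Q$ is chosen in Lemma 4.

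---

**Algorithm 1** Streaming algorithm for maximum matching

**Input:** an edge stream, $\epsilon$, $\Gamma$. **Output:** a matching.

1. Set $\omega^{(0)}=(\mathbf 1,0,I,\dots,I)$ and $H=\emptyset$.
2. For $t=0,\dots,T-1$, perform steps 3–5.
3. Make one pass. Add to $H$ every edge with $Z_e^{(t)}\ge\zeta$. Also add $Q$ independent samples, in which an edge with $i$ previous alarms has probability proportional to $\Gamma^i$.
4. Let $\mathcal D_{t+1}=\{\omega\in\mathcal D: h_{e,j}(\omega)\le\beta^{(t)}_{e,j}\text{ for all }e\in H\text{ and all }j\}$.
5. Choose $\omega^{(t+1)}$ in $\{\omega\in\mathcal D_{t+1}: y\ge(1-\eta)y^{(t)}\}$, minimizing $F_{t+1}$ over this set up to additive error $\delta$.
6. Return a maximum weight matching of $H$.

---

### 3.3 Proof of Correctness

We first check that the algorithm is well defined, that it can be implemented, and that alarms are rare.

Put $\mathcal D_0=\mathcal D$. The definition of the allowances gives $\omega^{(t)}\in\mathcal D_{t+1}$, so step 5 is feasible. Once an edge is in $H$, its allowances never change. Therefore
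$$\omega^{(t)},\omega^{(t+1)}\in\mathcal D_{t+1}\subseteq\mathcal D_t. \tag{4}$$
Initially $s_e\ge1$, so $h_{e,j}(\omega^{(0)})\le1-1/\tau_0\le-1$ and $\beta^{(0)}_{e,j}=0$. Also $y^{(t)}>0$ for all $t$.

The matrices have quadratically many entries, but they can be represented implicitly. Appendix A proves the following.

**Lemma 3.** *Step 5 can be performed with $\tilde O((n+|H|)/\epsilon)$ bits of working memory, and it produces a description of $\omega^{(t+1)}$ of that length. Given the descriptions, all tests in Algorithm 1 can be carried out exactly within the same working memory.*

**Lemma 4.** *For some $Q=\tilde O(\Gamma n/\epsilon^3)$, with probability at least $0.99$ every edge raises at most $K$ alarms.*

*Proof.* We construct a finite family $\mathcal N$ of arrays $(\tilde h_{e,j})$ such that, for every $\omega\in\mathcal D$, some member is entrywise within $\gamma/2$ of $(h_{e,j}(\omega))$.

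Round every $y_v$ and $Z_e$ down to a multiple of $\zeta'=\gamma\tau_J/20$. By (1), the rounded $Z$ is described by a multiset of at most $kn/\zeta'$ pairs.

Next, write $X^j$ as a Gram matrix of unit vectors. A random hyperplane through the origin separates vectors $a$ and $b$ with probability $\arccos(X^j_{ab})/\pi$. By Hoeffding's inequality, the sign patterns of some $O(\gamma^{-2}\log n)$ hyperplanes determine all entries of $X^j$ to within $\gamma/8$.

These data determine each $h_{e,j}$ to within $5\zeta'/\tau_J+\gamma/4=\gamma/2$. Since $T=\tilde O(\epsilon^{-1/2})$ and $1/\tau_J=\tilde O(1/\epsilon)$,
$$\ln|\mathcal N|=\tilde O(kn/\zeta'+n/\gamma^2)=\tilde O(n\epsilon^{-5/2}).$$
Take $Q=\lceil\Gamma T\ln(100T|\mathcal N|)\rceil$.

Condition on the history before round $t$. For $\tilde h\in\mathcal N$, let $A(\tilde h)$ be the set of edges with $\tilde h_{e,j}>\beta^{(t)}_{e,j}+\gamma/2$ for some $j$. By a union bound, with probability at least $1-1/(100T)$ the sample meets every such set that has at least a $1/(\Gamma T)$ fraction of the sampling weight.

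Let $\tilde h$ be the array for $\omega^{(t+1)}$. Then $A(\tilde h)$ contains every edge that raises an alarm in this round, and it contains no sampled edge. Hence the total sampling weight grows by a factor of at most $1+1/T$.

With probability at least $0.99$ this holds in every round. The final total weight is then at most $3n^2$, so no edge has more than $K$ alarms. ◀

### 3.4 Analysis of Convergence

We begin with the spare room at a midpoint. Bars denote averages of primed and unprimed quantities.

**Lemma 5.** *Suppose $h(a,b,x)\le\beta$ and $h(a',b',x')\le\beta$. If*
$$0\le 1-\kappa\le\frac{\min\{1,(a-a')^2\}}{450},$$
*then $h(\bar a,\bar b,\kappa\bar x)\le\beta$.*

*Proof.* By (2), $-\bar a-\bar b\le\beta$. It remains to show that $f(\kappa\bar x,\bar b)\le\beta+\bar a+\bar b$. If $\bar b\ge1$, the left side is nonpositive and we are done.

Suppose $\bar b<1$. Let $g=\beta+a+b-f(x,b)\ge0$, and define $g'$ in the same way. The function $(1-b)_+^2$ is convex, and it is quadratic between $\min\{b,b'\}$ and $\bar b$. So the average of its values at $b,b'$ exceeds its value at $\bar b$ by at least $(b-b')^2/8$. Thus
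$$D:=\beta+\bar a+\bar b-f(\bar x,\bar b)\ \ge\ \frac{g+g'}2+\frac{(x-x')^2}4+\frac{(b-b')^2}8 .$$
We have $a=g-\beta-b+f(x,b)$, and likewise for $a'$. If $D\le1$, it follows that
$$|a-a'|\le|g-g'|+3|b-b'|+2|x-x'|\le 2D+3\sqrt{8D}+4\sqrt D\le15\sqrt D.$$
So in all cases $D\ge\min\{1,(a-a')^2\}/225$. Replacing $\bar x$ by $\kappa\bar x$ increases $f$ by at most $2(1-\kappa)\le D$. ◀

Fix a round $t$, an edge $e$ and a scale $j$. Let $x,s$ be the values of $X^j_e,s_e$ at $\omega^{(t)}$, and let $x',s'$ be their values at $\omega^{(t+1)}$. Define the *motion*
$$\mathcal E^{(t)}_{e,j}=(x'-x)^2+x^2\min\Big\{1,\frac{(s'-s)^2}{\tau_j^2}\Big\},\qquad \mathcal E_{e,j}=\sum_{t<T}\mathcal E_{e,j}^{(t)}.$$
Fix any matching $M$ of $G$. **Its edges need not belong to $H$.** Put
$$\Delta_t=\frac1{3600}\sum_{e\in M}\sum_j16^{-j}\mathcal E^{(t)}_{e,j}.$$

**Lemma 6.** *There is a point $\omega^\circ\in\mathcal D_{t+1}$ whose $(y,z)$ part is the average of those of $\omega^{(t)}$ and $\omega^{(t+1)}$, and for which*
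$$\Phi(\omega^\circ)\le\tfrac12\big(\Phi(\omega^{(t)})+\Phi(\omega^{(t+1)})\big)-\Delta_t .$$

*Proof.* Define $\phi(v,\pm)=\pm(y^{(t+1)}_v-y^{(t)}_v)$. For $e=uv$,
$$\phi(u,+)-\phi(v,-)=s_e^{(t+1)}-s_e^{(t)}.$$

Fix $j$. Let $Y$ be a uniformly random choice between the two values of $X^j$. Independently, let $g$ be Gaussian with mean 0 and variance 2 with probability $1/450$, and let $g=0$ otherwise. Put
$$U=\mathrm{diag}\big(e^{\mathrm i g\phi(a)/\tau_j}\big),\qquad W=UYU^*.$$
We take $\mathbb EW$ as the $j$-th matrix of $\omega^\circ$. It is a correlation matrix, and its entries are the nonnegative reals
$$\mathbb EW_{ab}=\kappa_{ab}\,\mathbb EY_{ab},\qquad \kappa_{ab}=1-\frac{1-e^{-(\phi(a)-\phi(b))^2/\tau_j^2}}{450}.$$

For $u\ge0$ we have $\frac12\min\{1,u\}\le1-e^{-u}\le\min\{1,u\}$. The upper bound, together with (4) and Lemma 5, shows that $\omega^\circ$ satisfies every constraint of $\mathcal D_{t+1}$.

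For any edge $e$, the lower bound and $\bar x\ge x/2$ give
$$\mathbb E|W_e|^2-|\mathbb EW_e|^2=\frac{(x-x')^2}4+(1-\kappa_e^2)\bar x^2\ \ge\ \frac{\mathcal E^{(t)}_{e,j}}{3600}.$$
Since $U$ is unitary, $\psi(W)=\psi(Y)$. Apply Lemma 2 and sum over $j$ with weights $16^{-j}$. ◀

Next we bound the total motion and the final objective value by a single telescoping sum.

**Lemma 7.** *For the final set $H$,*
$$\sum_{e\in M}\sum_j16^{-j}\mathcal E_{e,j}\le9000\,\eta R\qquad\text{and}\qquad \mathrm{val}(y^{(T)},z^{(T)})\le\mathrm{OPT}(H)+\frac{\epsilon n}2 .$$

*Proof.* Let $\ell^{(0)}=\mathbf 1$, and let $\ell^{(t)}=(1-\eta)y^{(t-1)}$ for $t\ge1$. Then $y^{(t)}\ge\ell^{(t)}$. We claim that there are vectors $\lambda^{(t)}\ge0$ with
$$F_t(\omega)-F_t(\omega^{(t)})\ \ge\ \langle\lambda^{(t)},y-\ell^{(t)}\rangle-\delta\qquad\text{for all }\omega\in\mathcal D_t. \tag{5}$$
For $t=0$, take $\lambda^{(0)}=\theta_0\mathbf 1$. For $t\ge1$, take optimal Lagrange multipliers for the constraints $y\ge\ell^{(t)}$ in step 5. They exist because $\omega^{(t-1)}\in\mathcal D_t$ satisfies these constraints strictly.

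Write $P_t=\langle\lambda^{(t)},\ell^{(t)}\rangle\ge0$ and $\Phi_t=\Phi(\omega^{(t)})$. Then $P_0=R$ and $\Phi_0=0$.

The point $\omega^\circ$ of Lemma 6 lies in $\mathcal D_t$ and has $y^\circ\ge(1-\eta/2)\ell^{(t)}$. Substituting it into (5) and multiplying by 2 gives
$$F_t(\omega^{(t+1)})-F_t(\omega^{(t)})\ge2\Delta_t-\eta P_t-2\delta .$$
Substituting $\omega^{(t)}$ into (5) at index $t+1$ gives
$$(1-\eta)\big(F_{t+1}(\omega^{(t)})-F_{t+1}(\omega^{(t+1)})\big)\ge\eta P_{t+1}-\delta .$$
Since $F_t-(1-\eta)F_{t+1}=\eta\Phi$, these two inequalities add up to
$$\eta(\Phi_{t+1}-\Phi_t)\ge2\Delta_t+\eta(P_{t+1}-P_t)-3\delta .$$
Summing over $t$ and dividing by $\eta$, we obtain
$$\frac2\eta\sum_t\Delta_t+P_T\le\Phi_T+R+1\le \Phi_T+2R. \tag{6}$$
As $\Phi_T\le3R$, this proves the first claim.

For the second claim, take $(y,z)$ from Lemma 1(b), and let every $X^j$ be the all-ones matrix. By (2), this point belongs to $\mathcal D_T$. Now (5) and (6) give
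$$\theta_T\big(\mathrm{val}(y^{(T)},z^{(T)})-\mathrm{val}(y,z)\big)\le3R-\Phi_T+P_T+\delta\le6R .$$
Finally, $6R/\theta_T=6n(1-\eta)^T\le\epsilon n/4$. ◀

It remains to show that an edge with few alarms and little motion is almost covered. Each scale protects the next smaller one.

**Lemma 8.** *If $e$ raises at most $K$ alarms, then*
$$-\big(s_e^{(T)}+Z_e^{(T)}\big)\le\frac\epsilon8+2\cdot800^2K\sum_j\tau_j\mathcal E_{e,j}.$$

*Proof.* We omit the subscript $e$, and we write $\beta_j$ for the final allowance at scale $j$. Let $I_j$ be the set of alarm rounds in which the allowance at scale $j$ increases. Thus $|I_j|\le K$.

An edge of $H$ cannot raise an alarm, so $Z^{(t)}<\zeta$ in every alarm round $t$. By (3), the increase in a round $t\in I_j$ is at most
$$h_j(\omega^{(t+1)})-h_j(\omega^{(t)})\le2\sqrt{\mathcal E_j^{(t)}}+\frac{s^{(t)}-s^{(t+1)}}{\tau_j}+\frac1{32K}.$$
Rounds without an alarm contribute at most $T\gamma=1/32$ in total. By Cauchy–Schwarz,
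$$\beta_j\le\frac1{16}+2\sqrt{K\mathcal E_j}+\sum_{t\in I_j}\frac{s^{(t)}-s^{(t+1)}}{\tau_j}. \tag{7}$$
The step restriction gives $s^{(t)}-s^{(t+1)}\le2\eta=\tau_0/(32K)$. Hence
$$\beta_0\le\frac3{32}+2\sqrt{K\mathcal E_0}. \tag{8}$$

Call scale $j$ *calm* if $\sqrt{K\mathcal E_j}\le1/800$. We prove by induction on $j$ that
$$\text{if scales }0,\dots,j\text{ are all calm, then }\beta_j\le1/8. \tag{9}$$
For $j=0$ this follows from (8).

Let $j\ge1$ and $t\in I_j$. Since $h_j(\omega^{(t+1)})>0$, inequality (3) gives $s^{(t+1)}<\tau_j$.

Suppose that $i<j$ and $s^{(t)}\le\tau_i/8$. Let $x$ be the value of $X^i_e$ at time $t$. By (3) and $\beta_i\le1/8$,
$$(1-x)^2\le\tfrac18+\tfrac18+\tfrac1{32}<\tfrac49,$$
so $x\ge1/3$. Scale $i$ is calm, so $3\sqrt{\mathcal E_i^{(t)}}<1$. The definition of motion therefore gives
$$|s^{(t)}-s^{(t+1)}|\le3\tau_i\sqrt{\mathcal E_i^{(t)}}\le\frac{3\tau_i}{800}. \tag{10}$$

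We now check that $s^{(t)}\le\tau_i/8$ holds for every $i<j$. For $i=0$,
$$s^{(t)}\le\tau_j+2\eta\le\frac{\tau_0}{16}+\frac{\tau_0}{32}\le\frac{\tau_0}8.$$
If it holds for $i$, and $i+1<j$, then (10) gives
$$s^{(t)}\le\tau_j+\frac{3\tau_i}{800}\le\Big(\frac1{16}+\frac{48}{800}\Big)\tau_{i+1}\le\frac{\tau_{i+1}}8.$$

So (10) holds with $i=j-1$ for every $t\in I_j$. The sum in (7) is then at most $48\sqrt{K\mathcal E_{j-1}}$. This gives $\beta_j\le1/16+50/800=1/8$, and (9) is proved.

By (2), the quantity in the lemma is at most $\tau_j\beta_j$ for every $j$. There are three cases.

- If all scales are calm, it is at most $\tau_J/8\le\epsilon/8$.
- If the first scale that is not calm is $i\ge1$, it is at most $\tau_{i-1}/8=2\tau_i\le2\cdot800^2K\tau_i\mathcal E_i$.
- If scale 0 is not calm, (8) gives $\tau_0\beta_0\le2\cdot800^2K\tau_0\mathcal E_0$. ◀

**Theorem 9.** *Let $G$ be a graph with $O(\log n)$-bit weights in $(0,1]$. With probability at least $0.99$, Algorithm 1 returns a matching of weight at least $\mathrm{OPT}(E)-\epsilon n$. It uses*
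$$O\Big(\frac{\log n}{\log\Gamma}\sqrt{\frac{\log n}{\epsilon}}\,\log\frac1\epsilon\Big)$$
*passes and $\tilde O(\Gamma n/\epsilon^5)$ bits. In particular, $\Gamma=\lceil1/\epsilon\rceil$ gives $O(\epsilon^{-1/2}\log^{3/2}n)$ passes and $\tilde O(n/\epsilon^6)$ bits.*

*Proof.* Assume the conclusion of Lemma 4, and let $M$ be an optimal matching. By Lemmas 7 and 8,
$$-\sum_{e\in M}\big(s_e^{(T)}+Z_e^{(T)}\big)\le\frac{\epsilon n}{16}+O(K\tau_0\eta R)=\frac{\epsilon n}{16}+O(K^2\eta^2n\ln(2n)).$$
For small enough $c_0$, this is at most $\epsilon n/2$. Lemmas 1(a) and 7 now give $c(M)\le\mathrm{OPT}(H)+\epsilon n$.

The number of passes is $T$. Each pass draws its samples with $Q$ weighted reservoirs. By (1),
$$|H|\le T(Q+kn/\zeta)=\tilde O(\Gamma n\epsilon^{-7/2}).$$
By Lemma 3, storing all $T$ points takes $\tilde O(\Gamma n/\epsilon^5)$ bits. ◀

To make the error multiplicative, we use a version for general graphs of the vertex reduction in [4]. It is proved in Appendix A.

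**Lemma 10.** *Let $\nu$ be the maximum size of a matching in $G$, and let $r\ge1$. In $r+1$ passes with $\tilde O(n)$ bits, one can find at most $(r+2)\nu$ vertices that induce a subgraph with a matching of size at least $(1-2^{1-r})\nu$.*

**Theorem 11.** *For $0<\epsilon\le1/2$, a $(1-\epsilon)$-approximate maximum cardinality matching of a general graph can be found, with probability at least $0.99$, in*
$$O\Big(\log^{3/2}n\cdot\sqrt{\frac{\log(1/\epsilon)}\epsilon}\Big)$$
*passes and $\tilde O(n/\epsilon^6)$ bits. The same holds for maximum weight matching in bipartite graphs with weights in $\{1,\dots,W\}$, with $nW$ in place of $n$.*

*Proof.* Apply Lemma 10 with $r=\lceil\log_2(4/\epsilon)\rceil$. Then apply Theorem 9 to the induced subgraph with accuracy $\epsilon/(2r+4)$. Each step loses at most $\epsilon\nu/2$.

For the weighted claim we use unfolding, as in [8]. Make $W$ copies of each vertex, and replace an edge $uv$ of weight $c$ by the edges $u_iv_{c+1-i}$ for $1\le i\le c$. For a bipartite graph, the maximum matching size after unfolding equals the maximum matching weight before it [14].

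Run the cardinality algorithm on the unfolded stream, and keep the original edges that have a copy in its output. By the same identity, applied to these edges, they contain a matching of the required weight. ◀

## 4 General Packing and Covering LPs

Lemma 6 uses the fact that the change in $s_e$ is a difference of two potentials. We now show that no argument gives a comparable bound for all packing LPs. Earlier pass lower bounds for LPs, concerning exact solutions, appear in [5]. Our use of low-degree polynomials to keep errors additive is borrowed from the sum-check protocol [17].

**Theorem 12.** *Fix an integer $C\ge1$ and $0<\epsilon\le1/100$. Suppose a randomized algorithm reads the columns of a nonnegative matrix $A$ with $n$ rows and uses $n^C$ bits. Suppose it estimates $\max\{\mathbf 1^Tx:Ax\le\mathbf 1,\ x\ge0\}$ within a factor $1\pm\epsilon$ with probability at least $2/3$. Then, for infinitely many $n$, it makes $\Omega(1/\epsilon)$ passes. The implied constant is absolute.*

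*Proof.* In pointer chasing, Alice and Bob hold maps $\pi_A,\pi_B:[N]\to[N]$. Starting from a fixed $p_0$, let $p_{\ell+1}=\pi_\ell(p_\ell)$, where $\pi_\ell$ alternates between the two maps. A randomized protocol that finds the parity of $p_L$ with error at most $1/3$, using at most $L-2$ messages, communicates $\Omega(N/L^2-L\log N)$ bits [21].

Take $L=\lfloor1/(10\epsilon)\rfloor$ and $d=2C$. Let $q\ge2d(L+1)$ be a large power of 2. Identify $[N]$ with the $q^{d+1}$ polynomials of degree at most $d$ over $\mathbb F_q$.

We describe the dual covering LP, whose constraints are the columns of $A$. It minimizes the sum of $n=(L+1)q^2$ variables $y_{\ell,r,\sigma}\ge0$, where $0\le\ell\le L$ and $r,\sigma\in\mathbb F_q$. Put $\alpha=1-d/q$ and
$$g_\ell(p)=\frac1q\sum_r y_{\ell,r,p(r)},\qquad b_\ell(p)=\frac1q\sum_r\sum_{\sigma\ne p(r)}y_{\ell,r,\sigma}.$$
The constraints are:

1. $\sum_\sigma y_{\ell,r,\sigma}\ge1$ for all $\ell,r$;
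2. $g_0(p_0)\ge1$;
3. $b_\ell(p)/\alpha+g_{\ell+1}(\pi_\ell(p))\ge1$ for all $p$ and all $\ell<L$;
4. $b_L(p)/\alpha\ge1$ for all odd $p$.

Each constraint is known to at least one player.

Suppose $p_L$ is even. Set $y_{\ell,r,\sigma}=1$ if $\sigma=p_\ell(r)$, and $0$ otherwise. Distinct polynomials disagree on at least an $\alpha$ fraction of $\mathbb F_q$, so this solution is feasible. Its value is $(L+1)q$.

Suppose $p_L$ is odd, and consider any feasible solution. Write $g_\ell=g_\ell(p_\ell)$, $b_\ell=b_\ell(p_\ell)$ and $u_\ell=g_\ell+b_\ell-1\ge0$. The constraints give
$$b_0\le u_0,\qquad b_{\ell+1}\le u_{\ell+1}+b_\ell/\alpha,\qquad b_L\ge\alpha.$$
Hence $\sum_\ell u_\ell\ge\alpha^{L+1}\ge1/2$, and the value is at least $(L+3/2)q$.

A $(1\pm\epsilon)$-estimate distinguishes the two cases. An algorithm with at most $(L-2)/2$ passes therefore gives a protocol with at most $L-2$ messages and $Ln^C=O_{\epsilon,C}(q^{2C})$ bits. Since $N=q^{2C+1}$, this is impossible for large $q$. ◀

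## Appendix A Missing Proofs

**Proof of Lemma 3.** Since $\epsilon\ge1/n$, all parameters and their reciprocals are bounded by polynomials in $n$. We show that some nearly optimal feasible point has a short description, and then we find one by exhaustive search.

*Making room for rounding.* Let $\omega^*$ be an exact minimizer in step 5, and put $\omega'=(1-\xi)\omega^*+\xi\omega^{(0)}$. Recall that $h_{e,j}(\omega^{(0)})\le-1$ and that allowances are nonnegative. So $\omega'$ has slack at least $\xi$ in each edge constraint, and at least $\xi\eta$ in each step restriction. For some $\xi=1/\mathrm{poly}(n)$, its objective is within $\delta/4$ of the optimum.

*The variables $y,z$.* By Carathéodory's theorem, we may replace $z$ by a nonnegative vector with at most $|H|+1$ nonzero entries, preserving $\math{}$the value and all $Z_e$ for $e\in H$. We then round $y$ and $z$ down to $O(\log n)$ bits per entry. This part of the description takes $\tilde O(n+k|H|)$ bits.

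*The matrices.* For each matrix $X'$ of $\omega'$, define
$$\mathrm{pen}(Y)=\sum_a|Y_{aa}-1|+\sum_{e\in H}(X'_e-Y_e)_+ .$$
Let $Y$ minimize $\psi(Y)-\mathrm{tr}\,Y+\Lambda\,\mathrm{pen}(Y)$ over real positive semidefinite matrices, where $\Lambda$ is a large polynomial in $n$. Comparing with $X'$, and using $\psi(Y)-\mathrm{tr}\,Y\ge-2n$, we get
$$\mathrm{pen}(Y)\le 2R/\Lambda,\qquad\psi(Y)\le\psi(X')+\mathrm{pen}(Y).$$

The minimizer is positive definite, because $x\ln x$ has derivative $-\infty$ at 0. By first-order optimality, $A=\ln Y$ is supported on the diagonal and on the positions of $H$ and their transposes. Its entries have magnitude at most $\Lambda$, and its off-diagonal entries are nonnegative.

Round $A$ to $O(\log n)$ bits per entry, preserving symmetry and these properties. Form $(I+A/L)^L$ for a polynomially large integer $L\ge2\|A\|$. Divide this matrix by its largest diagonal entry, and then raise all diagonal entries to 1. The result is a nonnegative rational correlation matrix with a description of $\tilde O(n+|H|)$ bits.

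With suitable $\Lambda$, $L$ and precision, this matrix is within any prescribed inverse polynomial of $Y$ in operator norm. By Weyl's inequality and the Hölder continuity of $x\ln x$, the change in $\psi$ is also as small an inverse polynomial as we wish.

The slack of $\omega'$ absorbs all these errors. So some description of length $\tilde O((n+|H|)/\epsilon)$ gives a feasible point within $\delta/2$ of the optimum.

*The search.* Given descriptions, all feasibility, allowance and alarm tests reduce to rational matrix powering with polynomial exponents, followed by arithmetic and comparisons. The value of $\psi$ can be estimated to inverse polynomial accuracy by replacing $x\ln x$ on $[0,2n]$ with a Bernstein polynomial of polynomial degree. These computations are in uniform NC, so they need only polylogarithmic additional space.

We enumerate all descriptions and estimate their objectives to within $\delta/4$. The feasible description with the smallest estimate is within $\delta$ of the optimum. ◀

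**Proof of Lemma 10.** In one pass, find the vertex set $S$ of a maximal matching. Its complement $O$ is independent. Let $U_0=\emptyset$. For $i=1,\dots,r$, use one pass to find a maximal matching $N_i$ between $S$ and $O\setminus U_{i-1}$. Obtain $U_i$ by adding the endpoints of $N_i$ in $O$ to $U_{i-1}$. We output $S\cup U_r$, which has at most $(r+2)\nu$ vertices.

Fix a maximum matching $M$, and let $S'\subseteq S$ be the set of vertices that it matches into $O$. Let $C$ be a minimum vertex cover of the bipartite graph between $S'$ and $U_r$, and put $C'=C\cap U_r$. By König's theorem, $C'$ can be matched into $S'\setminus C$. Every neighbor of $S'\setminus C$ in $U_r$ belongs to $C'$.

Consider $v\in C'\setminus U_{i-1}$ and its partner $u\in S'\setminus C$. By maximality, $N_i$ either matches $v$, or matches $u$ to another vertex of $C'\setminus U_{i-1}$. Each newly added vertex of $C'$ accounts for at most two such $v$. Therefore
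$$|C'\setminus U_i|\le\tfrac12|C'\setminus U_{i-1}|.$$

A vertex of $S'\setminus C$ with a neighbor in $O\setminus U_r$ must be matched by $N_r$, and its partner lies in $C'\setminus U_{r-1}$. So there are at most $2^{1-r}\nu$ such vertices. Adding them to $C$ covers all edges between $S'$ and $O$, which gives $|S'|\le|C|+2^{1-r}\nu$.

Finally, replace the edges of $M$ between $S'$ and $O$ by a matching of size $|C|$ between $S'$ and $U_r$. The resulting matching lies in $S\cup U_r$ and has size at least $(1-2^{1-r})\nu$. ◀
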